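\documentclass[a4paper,english]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\multi}{\mathcal{M}}
\newcommand{\norm}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fsp}{f_{\mathrm{SP}}}
\newcommand{\fflat}{\hat f_{\mathrm{flat}}}
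\newcommand{\avg}[1]{\bigl\langle #1\bigr\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title[Curved saddlepoint Monte Carlo]{Curved saddlepoint Monte Carlo and its
application to large ecological tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose $X$ is multinomial with $n$ trials and only $d$ aggregates $Y=AX$ are
observed. The saddlepoint Monte Carlo method of Voldoire, Chopin, Rateau and
Ryder estimates the likelihood of $Y$ without bias. Their main result states
that its relative variance tends to zero as $n\to\infty$, for fixed $A$. We
show that this variance can in fact grow exponentially. We also show that large
uniform tables require $\exp\{\Omega(d^2/n)\}$ draws, whatever the proposal.

We remove both obstacles with an unbiased estimator whose exponential tilt
depends on the sampled frequency. We bound its relative variance by $Cdh^2$,
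where $C$ is universal and $h$ is the largest leverage of one individual. The
bound is non-asymptotic and its order is attained in every dimension. For every
fixed $A$, it gives the rate $n^{-2}$.

For two-way tables, the only assumption is that $dh^2$ is below a universal
constant. When the margins are balanced and the odds ratios bounded, a single
draw has vanishing relative variance up to $d=o(n^{2/3})$. This includes tables
for which the saddlepoint approximation itself is wrong by an unbounded factor.
\end{abstract}

\maketitle

\section{Introduction and setting}

\subsection{Motivation}

Data on individuals are often released only as totals. A polling station, for
instance, publishes the result of each round of an election, but not the table
of transfers between rounds. The likelihood of such totals is a sum over a huge
number of hidden tables. Exact Bayesian inference remains possible if this sum
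can be estimated without bias \citep{andrieu}, and its cost is then governed by
the relative variance of the estimator.

\citet{voldoire} obtain such an estimator by combining exponential tilting with
importance sampling of the Fourier inversion integral. Their Proposition~1
asserts that, with a Gaussian proposal and a fixed number of draws, the
relative variance vanishes as the population grows. The model is fixed in that
statement, no rate is given, and the behavior in high dimension is left open.

We show that the assertion does not hold for their estimator, and we construct
one that satisfies a much stronger statement. Our bound
(Theorem~\ref{thm:main}) holds at finite sample size and is explicit in the
dimension. It remains small in a range of dimensions where the original scheme
fails for every proposal.

\subsection{Formalization of the problem}\label{sub:formal}

Let $Y=\xi_1+\dots+\xi_n$, where the $\xi_l$ are independent random vectors with
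finite support in $\Z^d$. We want to estimate $f(y)=\pr(Y=y)$ at an integer
point $y$ in the interior of the convex hull of the support of $Y$. If
$X\sim\multi(n,p)$ and $A$ is an integer matrix, then $Y=AX$ has this form:
$\xi_l$ is the $j$-th column of $A$ with probability $p_j$. Two special cases
will recur.

The \emph{fixed regime} is the setting of \citet{voldoire}. There $Y=AX$, the
matrix $A$ and the positive vector $p$ are fixed, and $y=y_n$ with $y_n/n\to t$,
for example $y_n=\lfloor nt\rfloor$. The point $t$ is interior to the convex
hull of the columns of $A$. We assume that the differences of these columns
generate $\Z^d$. This loses no generality, since one may subtract a fixed column
from each $\xi_l$ and work in a basis of the lattice they generate.

We call $Y$ a \emph{network model} if any two possible values of the same
$\xi_l$ differ by a vector $e_j-e_k$, $0\le j,k\le d$. Here $e_1,\dots,e_d$ are
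the coordinate vectors and $e_0=0$. Our running example is the vector of
second-round totals of an election, given the first-round votes: a voter who
changes their mind moves one vote from one candidate to another.

\subsection{Related works on saddlepoint methods}

Besides \citet{voldoire}, the closest work is that of \citet{dey}. They apply
importance sampling to the tilted inversion integral for sums of non-lattice
i.i.d.\ vectors, with a Gaussian proposal modified to have polynomial tails.
Their Theorem~1 gives a relative variance $o(n^{-1/2})$ in fixed dimension.
Treating the tails separately, as we also do, is their idea, and is akin to
defensive sampling \citep{hesterberg}. \citet{lunde} evaluate the same integral
by quadrature.

The deterministic saddlepoint approximation \citep{daniels} has been studied in
growing dimension by \citet{tang} and \citet{katsevich}. The latter proves a
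relative error $O(d^2/n)$ for densities when $d^2/n$ is small, and proposes a
Monte Carlo correction in that range. Like ours, his proof uses the Poincar\'e
inequality on a convex set. In combinatorics, related integrals have been
expanded to higher order under density or expansion assumptions
\citep{barvinok,imz,im}. For special models these formulas reach higher
dimensions than we do, but they do not provide unbiased estimators.

Deforming a contour to reduce the oscillation of a Monte Carlo integrand is an
established technique in lattice field theory \citep{alexandru}. Our
deformation is a variant of the first-order complex normalizing flow of
\citet{lawrence}. Our contribution is the variance bound with universal
constants, together with the centering, cutoff and tail proposal that it
requires. We know of no earlier variance bound for saddlepoint Monte Carlo
beyond the range $d^2=O(n)$.

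Section~\ref{s:method} presents the estimator and the main result, and
Section~\ref{s:application} specializes them to ecological inference. The longer
proofs are in the appendices.

\section{Curved saddlepoint Monte Carlo}\label{s:method}

\subsection{Importance sampling on a flat contour}

\subsubsection{Principle}

Let $M(\nu)=\E[\exp(\nu^\top Y)]$, and let $\nu$ be the unique solution of
$\nabla\log M(\nu)=y$. Write $\E_\nu$ for expectation under the tilted law,
whose density is $\exp(\nu^\top Y)/M(\nu)$. Under this law the $\xi_l$ are still
independent, and $Y$ has mean $y$ and a positive definite covariance matrix
$\Sigma$. Set
\[
\varphi(z)=\E_\nu\bigl[e^{iz^\top(Y-y)}\bigr],\qquad
\omega=\frac{(\det\Sigma)^{1/2}}{(2\pi)^{d/2}},\qquad
\fsp(y)=\frac{M(\nu)e^{-\nu^\top y}}{(2\pi)^{d/2}(\det\Sigma)^{1/2}}.
\]
The last quantity is the saddlepoint approximation. By Fourier inversion,
\begin{equation}\label{eq:inversion}
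f(y)=\fsp(y)\,\omega\int_{[-\pi,\pi]^d}\varphi(z)\dd z .
\end{equation}
Given independent draws $Z_1,\dots,Z_N$ from a density $q$ that is positive on
$[-\pi,\pi]^d$, the tilted estimator of \citet{voldoire} is
\begin{equation}\label{eq:flat}
\fflat(y)=\frac{\fsp(y)}{N}\sum_{k=1}^N
\ind_{[-\pi,\pi]^d}(Z_k)\,\frac{\omega\re\varphi(Z_k)}{q(Z_k)} .
\end{equation}
We call it \emph{flat} because it uses the same tilt at every frequency.

\subsubsection{Failure of the Gaussian proposal}

In the fixed regime, let $\phi_t$ and $\Sigma_t$ be the characteristic function
and covariance matrix of $\xi_1$ when it is tilted to have mean $t$. Define
\[
\Gamma(z)=2\log|\phi_t(z)|+\tfrac12z^\top\Sigma_tz .
\]

\begin{prop}\label{prop:false}
In the fixed regime, take for $q$ the density of $\norm(0,\Sigma^{-1})$ and fix
$N$. If $\Gamma(z_0)>0$ for some $z_0\in\{-\pi,0,\pi\}^d$, then
\[
\liminf_{n\to\infty}\frac1n\log
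\var\left[\frac{\fflat(y_n)}{f(y_n)}\right]\ge\Gamma(z_0).
\]
\end{prop}

The proof is in Appendix~\ref{app:lower}. The condition holds in ordinary
examples. Consider the uniform $3\times3$ table used in the experiments of
\citet{voldoire}, with the last row and column totals dropped and
$t=(1/3,1/3,1/3,1/3)$. At $z_0=(\pi,-\pi,\pi,-\pi)$ we find
\[
\Gamma(z_0)=2\pi^2/3-2\log9>2 .
\]
For an arbitrary table,
$\Gamma(\pi e_k)=2\log|1-2t_k|+\pi^2t_k(1-t_k)/2$. This is concave in
$t_k\in[0,1/2)$, zero at $0$ and positive at $0.09$. Hence the variance diverges
as soon as one retained candidate has a share of at most $9\%$.

Proposition~1 of \citet{voldoire} is therefore false as stated. Its proof
applies dominated convergence to a ratio of two characteristic functions, and
this ratio is not bounded. The draws responsible for the divergence are
exponentially rare, so there is no conflict with their simulations.
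\citet{li} describe a similar hidden divergence in rare event estimation.

\subsubsection{A barrier common to all proposals}\label{sub:barrier}

The previous problem comes from the tails of $q$. In high dimension a second
problem appears, which comes from the oscillation of $\varphi$.

\begin{prop}\label{prop:barrier}
Let $Y$ collect the margins of a uniform multinomial $J\times J$ table with
$n=Jm$ trials, so that $d=2J-2$, and let $y=(m,\dots,m)$. There are universal
constants $c_0,m_0>0$ such that, if $m\ge m_0$ and $2\le J\le m^2$, then for
every proposal $q$,
\[
1+N\,\var\left[\frac{\fflat(y)}{f(y)}\right]
\ge c_0\exp\left(\frac{J^2}{4n}\right).
\]
\end{prop}

This is also proved in Appendix~\ref{app:lower}. To go beyond $d\asymp\sqrt n$,
we must change the integrand.

\subsection{Frequency-dependent tilting}

\subsubsection{Splitting the domain}

Let $\cD\subset\Z^d$ be a finite set that contains $e_1,\dots,e_d$ and every
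difference of two possible values of the same $\xi_l$. In the fixed regime we
take the smallest such set. For a network model we take
$\cD=\{e_j-e_k:0\le j,k\le d\}$. The \emph{leverage} is
\begin{equation}\label{eq:h}
h=\max_{b\in\cD}\,b^\top\Sigma^{-1}b .
\end{equation}
One individual can move $Y$ by at most $\sqrt h$ standard deviations, in any
direction. In balanced models, $h$ is of order $d/n$. Put
\[
\varepsilon=dh^2,\qquad \delta=\min(1,\varepsilon)^{1/8},\qquad
\lambda=\delta^2/h .
\]
When $\varepsilon\le1$, we have $\lambda=\sqrt d\,\varepsilon^{-1/4}$. The
\emph{outer region} is
\[
\cO=\Bigl\{z\in[-\pi,\pi]^d:\ \max_{b\in\cD}|b^\top z|>\delta\Bigr\}.
\]
In the standardized variable $x=\Sigma^{1/2}z$, the rest of the cube becomes the
convex set
\[
\cB=\{x\in\R^d:\|x\|_*\le\delta\},\qquad
\|x\|_*=\max_{b\in\cD}\bigl|b^\top\Sigma^{-1/2}x\bigr| .
\]
The integrand becomes $F(x)=\varphi(\Sigma^{-1/2}x)$, which is an entire
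function on $\CC^d$.

\subsubsection{Bending the contour}

Let $\eta_l=\Sigma^{-1/2}(\xi_l-\E_\nu\xi_l)$, and write
$\langle\psi(\eta)\rangle=\sum_l\E_\nu[\psi(\eta_l)]$ for any function $\psi$.
In this notation $\langle\eta\eta^\top\rangle=\Id$. Define
\[
T(x)=\avg{(\eta^\top x)\,\eta\eta^\top},\qquad
\tau=\avg{|\eta|^2\eta},\qquad
Q(x)=\avg{|\eta^\top x|^4}.
\]

We evaluate $F$ at $x-iv(x)$ in place of $x$, which amounts to an additional
tilt $v(x)$. The following informal calculation suggests how to choose $v$. To
first order, the phase of the new integrand, Jacobian included, is
\[
-\tfrac16x^\top T(x)x+x^\top v(x)-\operatorname{div}v(x).
\]
It vanishes for $v(x)=\tau/2+\{T(x)x-\tau\}/6$. In high dimension the constant
$\tau/2$ may be large, so we replace it by its nonlinear version. Let
$\kappa(\theta)=\sum_l\log\E_\nu[\exp(\eta_l^\top\theta)]$, and set
\begin{equation}\label{eq:v}
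v(x)=\theta+\tfrac16\{T(x)x-\tau\},\qquad
\text{where }\nabla\kappa(\theta)=\tau/2 .
\end{equation}
This is a second saddlepoint equation, whose right-hand side is the score
adjustment of \citet{firth}. If it has no solution, we take $\theta=0$.

We switch the deformation off before it leaves $\cB$. Define a norm $g$, a
cutoff $\chi$ and a vector field $V$ by
\[
g(x)=\max\left\{\frac{\|x\|_*}{\delta},
\Bigl(\frac{Q(x)}{\delta\lambda}\Bigr)^{1/4}\right\},\qquad
\chi=\min\{1,(2-2g)_+\},\qquad V=\chi v .
\]
The field $V$ is Lipschitz and vanishes outside $\cB$. Its Jacobian matrix $DV$
exists almost everywhere, and we define the weight
\begin{equation}\label{eq:W}
W(x)=\ind_{\cB}(x)\,e^{|x|^2/2}\,F\bigl(x-iV(x)\bigr)
\det\bigl(\Id-iDV(x)\bigr).
\end{equation}

Let $q$ be a positive density on $[-\pi,\pi]^d$. Draw $G_k\sim\norm(0,\Id)$ and
$Z_k\sim q$, all independent. The \emph{curved} estimator is
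\begin{equation}\label{eq:curved}
\hat f(y)=\frac{\fsp(y)}{N}\sum_{k=1}^N
\re\left\{W(G_k)+\ind_{\cO}(Z_k)\frac{\omega\,\varphi(Z_k)}{q(Z_k)}\right\}.
\end{equation}
One draw thus consists of a pair $(G_k,Z_k)$, and requires two evaluations of
the characteristic function and one determinant.

\subsubsection{A proposal for the outer region}\label{sub:sequential}

In the fixed regime, the uniform density is a good enough choice of $q$. For
network models we use a circular version of Cholesky sampling. Write
\begin{equation}\label{eq:cholesky}
z^\top\Sigma z=\sum_{k=1}^d\beta_k\Bigl(z_k-\sum_{j<k}P_{kj}z_j\Bigr)^2,
\qquad \beta_k>0,
\end{equation}
and let $\sigma(\alpha)=\sin(\min\{|\alpha|,\pi/2\})$. Draw independent angles
$\alpha_k\in[-\pi,\pi]$ with densities proportional to
$\exp\{-\beta_k\sigma(\alpha)^2/2\}$. Each of these laws is a mixture of a
rescaled von Mises law and a uniform law. For $k=1,\dots,d$ in turn, set
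\begin{equation}\label{eq:sequential}
\zeta_k=1+\sum_{j<k}P_{kj}(e^{iz_j}-1),\qquad
z_k=\arg\zeta_k+\alpha_k\pmod{2\pi},
\end{equation}
with $\arg0=0$. We call the law of $z\in[-\pi,\pi]^d$ the \emph{sequential
proposal}. Its density is the product of the densities of the $\alpha_k$.

\subsection{Relationship to the saddlepoint approximation}

The flat estimator with a Gaussian proposal is accurate when most of its
weights are close to one, and then $\fsp$ is already accurate. The curved
estimator only needs $W$ to be close to \emph{some} constant, which we never
have to compute. This distinction matters in high dimension. In the setting of
Proposition~\ref{prop:barrier}, equation~\eqref{eq:robbins} below gives
$\log\{\fsp(y)/f(y)\}\sim J^2/(6n)$ as $J,m\to\infty$. The next result shows
that a single draw recovers this factor whenever $J^3=o(n^2)$.

\subsection{Main result}

The second moment of the outer term in \eqref{eq:curved} is at most
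\[
\Delta=\omega^2\int_{\cO}\frac{|\varphi(z)|^2}{q(z)}\dd z .
\]

\begin{thm}\label{thm:main}
The estimator \eqref{eq:curved} is always unbiased. There are universal
constants $\varepsilon_0,C>0$ such that $f(y)>0$ and, for all $N\ge1$,
\begin{equation}\label{eq:main}
\var\left[\frac{\hat f(y)}{f(y)}\right]\le\frac{C\,dh^2}{N}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] The model is arbitrary, $dh^2\le\varepsilon_0$,
$|\cD|\le e^{\lambda/40}$ and $\Delta\le e^{-\lambda/40}$.
\item[(b)] The model is a network model, $q$ is the sequential proposal and
$dh^2\le\varepsilon_0$.
\item[(c)] We are in the fixed regime, $q$ is uniform and $n$ is large enough.
In this case $dh^2=O(n^{-2})$.
\end{enumerate}
\end{thm}

Appendices~\ref{app:inner} and~\ref{app:outer} contain the proof. We make three
comments.

First, case (c) gives the conclusion sought by \citet{voldoire}, for every
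matrix $A$, and adds a rate. In cases (a) and (b) no limit is taken. The
dimension, the probabilities and the observation may all vary with $n$, and the
individuals need not be identically distributed.

Second, the theorem crosses the barrier of Section~\ref{sub:barrier} on the very
same integral. In Proposition~\ref{prop:barrier}, the row and column totals are
two independent multinomial vectors. Thus $Y$ is a network model with $2n$
summands. Each of the two diagonal blocks of $\Sigma^{-1}$ has diagonal entries
$2/m$ and other entries $1/m$, so $h=4/m$. The curved estimator therefore has
relative variance $O(J^3/n^2)$ when this ratio is small. For
$J\asymp n^{3/5}$, one curved draw has relative variance $O(n^{-1/5})$, whereas
every flat estimator needs $\exp\{\Omega(n^{1/5})\}$ draws to reach relative
variance one.

Third, the order of \eqref{eq:main} cannot be improved for this estimator. For
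each $d$, there is a sequence of network models with $h\to0$ whose relative
variance is at least $\{1+o(1)\}\,dh^2/(96N)$; see Appendix~\ref{app:sharp}.

\section{Application to ecological inference}\label{s:application}

\subsection{Model}

Consider a polling station with $n$ voters, $I$ options in the first round and
$J\ge2$ options in the second. The hidden $I\times J$ table is multinomial with
probabilities $p_{ij}>0$. We observe its row totals $r_i$ and column totals
$c_j$. We take these to be positive, since empty rows and columns may be removed
at the cost of an explicit factor.

The probability of the row totals is an explicit multinomial probability. It
remains to estimate the conditional probability $f(y)$ of
$y=(c_1,\dots,c_{J-1})$. Given the first round, voters choose independently, so
this is a network model with $d=J-1$.

\subsection{Computation}

Let $m_{ij}$ be the expected count in cell $(i,j)$ under the tilted conditional
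law. The table $(m_{ij})$ is obtained by rescaling the rows and columns of
$(p_{ij})$ to match the observed margins. With the convention $z_J=0$,
\begin{equation}\label{eq:dirichlet}
z^\top\Sigma z=\sum_{i=1}^I\min_{s\in\R}\sum_{j=1}^Jm_{ij}(z_j-s)^2 .
\end{equation}
Consequently $h$ is the largest effective resistance between two columns, in the
bipartite electrical network with conductances $m_{ij}$.

Before standardization, each row contributes to $T(x)$ a diagonal matrix plus a
matrix of rank at most two. Once $\nu$ and $\theta$ are known, a draw therefore
takes $O(IJ^2+J^3)$ arithmetic operations, whatever the number of voters. This
is also the cost of one Newton step for either saddlepoint equation.

\subsection{Results}

Let $\rho=\max p_{ij}p_{i'j'}/(p_{ij'}p_{i'j})$ be the largest odds ratio of the
table, and let $c_{\min}=\min_jc_j$.

\begin{cor}\label{cor:ei}
With the sequential proposal, the relative variance of the curved estimator is
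at most $CJh^2/N$ whenever $Jh^2\le\varepsilon_0$. Moreover,
\[
h\le\max_{j\ne k}\left(\sum_{i=1}^I
\frac{m_{ij}m_{ik}}{m_{ij}+m_{ik}}\right)^{-1}\le\frac{2\rho}{c_{\min}} .
\]
\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm:main}(b). Keeping only columns $j$ and $k$
in \eqref{eq:dirichlet} gives
$z^\top\Sigma z\ge(z_j-z_k)^2\sum_im_{ij}m_{ik}/(m_{ij}+m_{ik})$. Since
$b^\top\Sigma^{-1}b=\max_{z\ne0}(b^\top z)^2/z^\top\Sigma z$, the first bound on
$h$ follows. Rescaling preserves odds ratios, so
$\rho\,m_{ij}m_{i'j'}\ge m_{ij'}m_{i'j}$. Summing over $i'$ and $j'$ gives
$m_{ij}\ge r_ic_j/(\rho n)$. The sum in the statement is then at least
$c_jc_k/\{\rho(c_j+c_k)\}\ge c_{\min}/(2\rho)$.
\end{proof}

For bounded odds ratios, the relative variance thus vanishes as soon as
$c_{\min}/\sqrt J\to\infty$. With balanced columns this reads $J=o(n^{2/3})$.
With $J$ fixed, it allows $y/n$ to approach the boundary at any speed, provided
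$c_{\min}\to\infty$. There is no condition on $I$ or on the row totals, so each
voter may even have their own covariates.

For $K$ polling stations, one multiplies independent estimators. If the
leverages $h_1,\dots,h_K$ all satisfy the condition of the corollary, the
relative variance of the product is at most
\[
\exp\Bigl(\frac{CJ}{N}\sum_{k=1}^Kh_k^2\Bigr)-1 .
\]
For balanced stations of size $n$ with bounded odds ratios, one draw per station
therefore gives a vanishing relative variance when $KJ^3=o(n^2)$.

\section{Future work}

We have not tried to optimize the constants, and we have not tested the curved
estimator numerically. Like the flat one, it may be negative, with a probability
that is at most the right-hand side of \eqref{eq:main}. Our analysis also
assumes that $\nu$ and $\theta$ are computed exactly.

Two mathematical questions remain open. We do not claim that the exponent $2/3$
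is optimal among all contours, and a higher-order deformation might go further.
Also, for general $A$ in growing dimension, Theorem~\ref{thm:main}(a) requires a
proposal with small $\Delta$. Section~\ref{sub:sequential} supplies one for all
network models. These include binary tables with given margins, an application
suggested by \citet{voldoire}, after a change of sign of the column totals. We
have not constructed such a proposal for large elections with three or more
rounds.

\begin{thebibliography}{99}

\bibitem[Alexandru et~al.(2022)]{alexandru}
Alexandru, A., Ba\c{s}ar, G., Bedaque, P.~F., and Warrington, N.~C. (2022).
Complex paths around the sign problem. \emph{Rev. Mod. Phys.}, 94:015006.

\bibitem[Andrieu and Roberts(2009)]{andrieu}
Andrieu, C. and Roberts, G.~O. (2009). The pseudo-marginal approach for
efficient Monte Carlo computations. \emph{Ann. Statist.}, 37:697--725.

\bibitem[Bakry and \'Emery(1985)]{bakry}
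Bakry, D. and \'Emery, M. (1985). Diffusions hypercontractives. In
\emph{S\'eminaire de Probabilit\'es XIX}, pages 177--206. Springer.

\bibitem[Barvinok and Hartigan(2013)]{barvinok}
Barvinok, A. and Hartigan, J.~A. (2013). The number of graphs and a random graph
with a given degree sequence. \emph{Random Structures Algorithms}, 42:301--348.

\bibitem[Bobkov and G\"otze(1999)]{bg}
Bobkov, S.~G. and G\"otze, F. (1999). Exponential integrability and
transportation cost related to logarithmic Sobolev inequalities.
\emph{J. Funct. Anal.}, 163:1--28.

\bibitem[Bobkov and Ledoux(2000)]{bl}
Bobkov, S.~G. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and
to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10:1028--1052.

\bibitem[Daniels(1954)]{daniels}
Daniels, H.~E. (1954). Saddlepoint approximations in statistics.
\emph{Ann. Math. Statist.}, 25:631--650.

\bibitem[Dey et~al.(2012)]{dey}
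Dey, S., Juneja, S., and Agarwal, A. (2012). Efficient simulation of density and
probability of large deviations of sum of random vectors using saddle point
representations. arXiv:1203.0817.

\bibitem[Firth(1993)]{firth}
Firth, D. (1993). Bias reduction of maximum likelihood estimates.
\emph{Biometrika}, 80:27--38.

\bibitem[Hesterberg(1995)]{hesterberg}
Hesterberg, T. (1995). Weighted average importance sampling and defensive
mixture distributions. \emph{Technometrics}, 37:185--194.

\bibitem[Isaev and McKay(2025)]{im}
Isaev, M. and McKay, B.~D. (2025). Asymptotic enumeration of graph factors by
cumulant expansion. arXiv:2508.18731.

\bibitem[Isaev et~al.(2023)]{imz}
Isaev, M., McKay, B.~D., and Zhang, R.-R. (2023). Cumulant expansion for
counting Eulerian orientations. arXiv:2309.15473.

\bibitem[Janson(1997)]{janson}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

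\bibitem[Katsevich(2025)]{katsevich}
Katsevich, A. (2025). Saddlepoint approximation and central limit theorem for
densities in high dimensions. arXiv:2510.21545.

\bibitem[Lawrence and Yamauchi(2021)]{lawrence}
Lawrence, S. and Yamauchi, Y. (2021). Normalizing flows and the real-time sign
problem. arXiv:2101.05755.

\bibitem[Li et~al.(2026)]{li}
Li, M., Reimann, H., Schorlepp, T., and Stadler, G. (2026). Beyond exponential
tilting: sharp asymptotics and improved importance sampling for rare events.
arXiv:2610.27434.

\bibitem[Lunde et~al.(2018)]{lunde}
Lunde, B.~\AA.~S., Kleppe, T.~S., and Skaug, H.~J. (2018). Saddlepoint-adjusted
inversion of characteristic functions. arXiv:1811.05678.

\bibitem[Robbins(1955)]{robbins}
Robbins, H. (1955). A remark on Stirling's formula.
\emph{Amer. Math. Monthly}, 62:26--29.

\bibitem[Tang and Reid(2021)]{tang}
Tang, Y. and Reid, N. (2021). Laplace and saddlepoint approximations in high
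dimensions. arXiv:2107.10885.

\bibitem[Voldoire et~al.(2024)]{voldoire}
Voldoire, T., Chopin, N., Rateau, G., and Ryder, R.~J. (2024). Saddlepoint Monte
Carlo and its application to exact ecological inference. arXiv:2410.18243.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}: unbiasedness and case (a)}
\label{app:inner}

\subsection{Unbiasedness}

The function
\[
\Psi(s)=\int_{\cB}F\bigl(x+sV(x)\bigr)\det\bigl(\Id+sDV(x)\bigr)\dd x
\]
is entire in $s$, because $\cB$ is compact and $V$, $DV$ are bounded. For small
real $s$, the map $x\mapsto x+sV(x)$ is a bi-Lipschitz bijection of $\R^d$ with
positive Jacobian. It is the identity outside $\cB$, so it maps $\cB$ onto
itself. A change of variables gives $\Psi(s)=\Psi(0)$ for such $s$, and hence
for all $s\in\CC$. Therefore
\[
\E[W(G_1)]=(2\pi)^{-d/2}\Psi(-i)=(2\pi)^{-d/2}\Psi(0)
=\omega\int_{[-\pi,\pi]^d\setminus\cO}\varphi(z)\dd z .
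\]
The outer term in \eqref{eq:curved} has mean $\omega\int_{\cO}\varphi$, and
\eqref{eq:inversion} concludes.

\subsection{Notation and standard tools}

From now on, $C$ denotes a universal constant that may change from line to line.
We take $\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ small, so that
$\delta$ is small and $\lambda$ is large. No constant $C$ depends on
$\varepsilon_0$. We often use
\begin{equation}\label{eq:params}
h\lambda=\delta^2,\qquad dh=\delta^6\lambda,\qquad h\le\delta^4,\qquad
\lambda=\sqrt d\,\varepsilon^{-1/4}.
\end{equation}
We write $|\cdot|$ for the Euclidean norm on $\CC^d$, and $\|\cdot\|$,
$\|\cdot\|_F$ for the operator and Frobenius norms. The formulas defining
$\|\cdot\|_*$, $T$ and $Q$ are also used for complex vectors. Note that
$T(w)u=T(u)w$ and $\tr T(w)=\tau^\top w$.

Each value of $\xi_l-\E_\nu\xi_l$ is a convex combination of elements of $\cD$.
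Hence
\begin{equation}\label{eq:basic}
|\eta_l^\top w|\le\|w\|_*\le\sqrt h\,|w|,\qquad |\eta_l|^2\le h,\qquad
\avg{|\eta|^4}\le h\avg{|\eta|^2}=dh .
\end{equation}
Since $\langle|\eta^\top u|^2\rangle=|u|^2$, testing against a unit vector $u$
and applying Cauchy--Schwarz gives, for any complex random variables $r_l$,
\begin{equation}\label{eq:bessel}
\Bigl|\sum_l\E_\nu[r_l\eta_l]\Bigr|^2\le\sum_l\E_\nu|r_l|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:T}
|\tau|^2\le dh,\qquad
|T(w)u|^2\le\avg{|\eta^\top w|^2|\eta^\top u|^2},\qquad
\|T(w)\|\le\|w\|_* .
\end{equation}
For a real vector $b$ and a real matrix $U$, we have
$|\tr(T(b)U)|\le\langle|\eta^\top b|\,|\eta|\,|U\eta|\rangle$ and
$\langle|U\eta|^2\rangle=\|U\|_F^2$. By Cauchy--Schwarz and duality,
\begin{equation}\label{eq:frob}
\|T(b)\|_F^2\le\avg{(\eta^\top b)^2|\eta|^2}
\le\min\bigl\{h|b|^2,\sqrt{dh\,Q(b)}\bigr\}.
\end{equation}

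Let $\gamma=\norm(0,\Id)$. For a convex body $\mathcal C$, let
$\gamma_{\mathcal C}$ be $\gamma$ conditioned on $\mathcal C$, and
$\E_{\mathcal C}$ the corresponding expectation. This measure satisfies the
logarithmic Sobolev inequality
$\mathrm{Ent}(\psi^2)\le2\E_{\mathcal C}|\nabla\psi|^2$ \citep{bakry,bl}. We use
the following standard consequences, for a real $\beta$-Lipschitz function
$\psi$ on $\mathcal C$ and $\bar\psi=\psi-\E_{\mathcal C}\psi$:
\begin{align}
\E_{\mathcal C}\bar\psi^2&\le\E_{\mathcal C}|\nabla\psi|^2,
\label{eq:poincare}\\
\E_{\mathcal C}e^{\bar\psi}&\le\E_{\mathcal C}e^{|\nabla\psi|^2},
\label{eq:bg}\\
\gamma_{\mathcal C}(\bar\psi>s)&\le e^{-s^2/(2\beta^2)}
&&(s>0),\label{eq:conc}\\
\E_{\mathcal C}e^{a\psi^2}&\le\sqrt2\,e^{2a(\E_{\mathcal C}\psi)^2}
&&(0\le a\beta^2\le1/8).\label{eq:square}
\end{align}
Inequality \eqref{eq:bg} is from \citet[Theorem~2.1]{bg}. Inequality
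\eqref{eq:square} follows from $\psi^2\le2(\E_{\mathcal C}\psi)^2+2\bar\psi^2$
and the sub-Gaussian bound
$\E_{\mathcal C}e^{2a\bar\psi^2}\le(1-4a\beta^2)^{-1/2}$. Finally, write
$\|\cdot\|_p$ for the norm of $L^p(\gamma)$. A polynomial $\psi$ of degree $k$
satisfies $\|\psi\|_p\le(p-1)^{k/2}\|\psi\|_2$ for $p\ge2$
\citep[Chapter~5]{janson}.

\subsection{Expansion of the characteristic function}

For $\|w\|_*\le1/4$, let $\phi_l=\E_\nu[\exp(i\eta_l^\top w)]$. Then
$|\phi_l-1|\le\E_\nu|\eta_l^\top w|^2\le1/16$. So $S(w)=\sum_l\log\phi_l$ is
analytic there, with principal logarithms, and $F=e^S$. Inside
$\langle\cdot\rangle$, the symbol $\eta'$ stands for an independent copy of the
same $\eta_l$.

\begin{lem}\label{lem:expansion}
For $\|w\|_*\le1/4$,
\begin{equation}\label{eq:S}
\Bigl|S(w)+\tfrac12w^\top w+\tfrac i6\avg{(\eta^\top w)^3}\Bigr|\le CQ(w).
\end{equation}
Moreover $\nabla^2S(w)=-\Id-iT(w)+R(w)$, where for all $u\in\CC^d$
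\begin{equation}\label{eq:R}
|R(w)u|^2\le
C\avg{|\eta^\top w|^4\bigl(|\eta^\top u|^2+|\eta'^\top u|^2\bigr)} .
\end{equation}
Consequently,
\begin{equation}\label{eq:consequences}
\|\nabla^2S(w)+\Id\|\le C\|w\|_*,\qquad |\nabla S(w)+w|^2\le CQ(w).
\end{equation}
\end{lem}

\begin{proof}
Fix $l$, and put $t=\eta_l^\top w$ and $s=\eta_l^\top u$. Both are centered. We
have $\phi_l=1-\E_\nu t^2/2-i\E_\nu t^3/6+O(\E_\nu|t|^4)$ and
$\log\phi_l=\phi_l-1+O(\E_\nu|t|^4)$. Summing over $l$ proves \eqref{eq:S}.

Differentiating twice and using $\E_\nu\eta_l=0$, we get
\[
(\nabla^2\log\phi_l)u=\E_\nu\left[\eta_l\left\{-\frac{se^{it}}{\phi_l}
+\frac{(e^{it}-1)\,\E_\nu[s(e^{it}-1)]}{\phi_l^2}\right\}\right].
\]
The expression in braces equals $-s-its+r_l$, where
\[
|r_l|\le C\bigl(|s||t|^2+|s|\,\E_\nu|t|^2+|t|\,\E_\nu|st|\bigr).
\]
By Cauchy--Schwarz,
$\E_\nu|r_l|^2\le C(\E_\nu[|t|^4|s|^2]+\E_\nu|t|^4\,\E_\nu|s|^2)$. After
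summation over $l$, the terms $-s-its$ give $-u-iT(w)u$, and \eqref{eq:bessel}
gives \eqref{eq:R}. Both bounds in \eqref{eq:consequences} follow from
\eqref{eq:T} and \eqref{eq:R}. For the second, write
$\nabla S(w)+w=\int_0^1\{\nabla^2S(aw)+\Id\}w\dd a$.
\end{proof}

\subsection{Crude bounds on the weight}

Write $\tilde v(x)=\{T(x)x-\tau\}/6$, so that $v=\theta+\tilde v$ and
$Dv=T(x)/3$.

\begin{lem}\label{lem:size}
The equation for $\theta$ in \eqref{eq:v} has a unique solution, and
$|\theta|^2\le dh$. If $g(x)\le1$, then
\[
|\theta|+|\tilde v(x)|\le2\sqrt{\delta\lambda},\qquad
\|\theta\|_*+\|\tilde v(x)\|_*\le2\delta^{3/2}.
\]
\end{lem}

\begin{proof}
On the ball $\{b\in\R^d:|b|\le|\tau|\}$ we have $\|b\|_*\le\sqrt\varepsilon$.
Since $\nabla^2\kappa(b)=-\nabla^2S(-ib)$, \eqref{eq:consequences} shows that
$b\mapsto b-\nabla\kappa(b)+\tau/2$ is $\frac12$-Lipschitz on this ball. It
sends $0$ to $\tau/2$, so it preserves the ball and has a fixed point $\theta$.
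Uniqueness follows from the strict convexity of $\kappa$.

If $g(x)\le1$, then $|T(x)x|^2\le Q(x)\le\delta\lambda$ by \eqref{eq:T}. Also
$|\theta|^2\le|\tau|^2\le dh\le\delta\lambda$. This gives the first bound, and
multiplying by $\sqrt h$ gives the second.
\end{proof}

All points at which we evaluate $S$ below therefore satisfy
$\|w\|_*\le3\delta\le1/4$. On the symmetric convex body $\cK=\{g\le1/2\}$ we
have $\chi=1$. Hence $W=e^L$ almost everywhere on $\cK$, where
\[
L(x)=S\bigl(x-iv(x)\bigr)+\tfrac12|x|^2+\log\det H(x),\qquad
H(x)=\Id-\tfrac i3T(x).
\]
Here $\log\det H$ is the sum of the principal logarithms of the eigenvalues,
which is a smooth function of $x$. Since $T(x)$ is real and symmetric,
$\|H^{-1}\|\le1$. Since $v$ is even, $L(-x)=\overline{L(x)}$. Thus
$\ell=\E_{\cK}L$ is real.

\begin{lem}\label{lem:crude}
Under the assumptions of case (a),
\[
|\ell|\le C\delta\lambda,\qquad
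\gamma(\cK^c)\le3e^{-\lambda/10},\qquad
\|W\|_4\le Ce^{C\delta\lambda}.
\]
\end{lem}

\begin{proof}
Let $x\in\cB$ and $w=x-iV(x)$. By Lemma~\ref{lem:size}, $|V|^2\le4\delta\lambda$
and $\|V\|_*\le1$. We have $\re(w^\top w)=|x|^2-|V|^2$, and
\[
\bigl|\im\avg{(\eta^\top w)^3}\bigr|\le3\sqrt{Q(x)}\,|V|+|V|^2,\qquad
Q(w)\le8Q(x)+8|V|^2 .
\]
So \eqref{eq:S} gives
\begin{equation}\label{eq:crudeS}
\bigl|\re S(w)+\tfrac12|x|^2\bigr|\le C\{Q(x)+\delta\lambda\}.
\end{equation}
Let $H_\chi=\Id-i\chi T(x)/3$. By \eqref{eq:frob},
\begin{equation}\label{eq:crudedet}
0\le\log|\det H_\chi|\le\tfrac1{18}\|T(x)\|_F^2\le Q(x)+\delta\lambda .
\end{equation}
As $Q\le\delta\lambda$ on $\cK$, these two bounds prove the first claim.

For the second claim, a union bound gives
\[
\gamma(\|x\|_*>\delta/2)\le2|\cD|e^{-\lambda/8}\le2e^{-\lambda/10}.
\]
In particular $\gamma(\cB)\ge1/2$. By \eqref{eq:bessel},
$|\nabla Q|^2\le16\langle(\eta^\top x)^6\rangle\le16\delta^2Q$ on $\cB$. Thus
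$\sqrt Q$ is $2\delta$-Lipschitz on $\cB$. Its mean is controlled by
\[
\bigl(\E_{\cB}\sqrt Q\bigr)^2\le2\int Q\dd\gamma=6\avg{|\eta|^4}
\le6\delta^6\lambda\le\delta\lambda/64 .
\]
Then \eqref{eq:conc} gives
$\gamma_{\cB}(Q>\delta\lambda/16)\le e^{-\lambda/(512\delta)}\le
e^{-\lambda/10}$, which proves the second claim.

For the third claim, note that $Q(x)\le h|x|^4$, so $g(x)\le|x|/\sqrt\lambda$ and
$|\nabla\chi|\le2/\sqrt\lambda$. Since $\nabla\chi=0$ where $g>1$,
Lemma~\ref{lem:size} gives $|v||\nabla\chi|\le4$. As $\|H_\chi^{-1}\|\le1$,
\[
|\det(\Id-iDV)|=|\det H_\chi|\,\bigl|1-i\nabla\chi^\top H_\chi^{-1}v\bigr|
\le5|\det H_\chi|
\]
almost everywhere. With \eqref{eq:crudeS} and \eqref{eq:crudedet}, this yields
$|W|\le5\,\ind_{\cB}\exp\{C(Q+\delta\lambda)\}$. It remains to apply
\eqref{eq:square} to $\sqrt Q$ on $\cB$, which is allowed for small $\delta$.
\end{proof}

\subsection{Derivatives of the log-weight}

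The next lemma is where the choice of $v$ matters.

\begin{lem}\label{lem:derivatives}
Under the assumptions of case (a), $\|\nabla^2L\|\le C\delta$ on $\cK$, and
$\E_{\cK}|\nabla L|^4\le C\varepsilon^2$.
\end{lem}

\begin{proof}
Let $x\in\cK$ and $w=x-iv(x)$. The Jacobian matrix of $x\mapsto w$ is the
symmetric matrix $H$. Therefore
\begin{align*}
\nabla L&=H\nabla S(w)+x+\nabla\log\det H,\\
\nabla^2L&=\{H\nabla^2S(w)H+\Id\}-\tfrac i3T\bigl(\nabla S(w)\bigr)
+\nabla^2\log\det H .
\end{align*}

\emph{The Hessian.} The term in braces has norm at most $C\delta$, by
\eqref{eq:consequences} and $\|H-\Id\|\le\delta$. We saw in the previous proof
that $Q(w)\le C\delta\lambda$. Hence, by \eqref{eq:T} and
\eqref{eq:consequences},
\[
\bigl\|T(\nabla S(w))\bigr\|\le\|w\|_*+\sqrt h\,|\nabla S(w)+w|
\le3\delta+C\delta^{3/2}.
\]
The second derivative of $\log\det H$ in real directions $b,b'$ is
$\frac19\tr\{H^{-1}T(b)H^{-1}T(b')\}$. By \eqref{eq:frob}, its modulus is at
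most $h|b||b'|$. This proves the first claim.

\emph{Cancellation in the gradient.} Put $u=x-i\tilde v$ and
$w_a=-i\theta+au$, so that $w_1=w$. By the definition of $\theta$,
$\nabla S(w_0)=i\nabla\kappa(\theta)=i\tau/2$. Integrating the Hessian of $S$
from $w_0$ to $w_1$ gives
\[
\nabla S(w)=\tfrac i2\tau-u-T(\theta)u-\tfrac i2T(u)u+\int_0^1R(w_a)u\dd a .
\]
Now $T(u)u=T(x)x-iT(\tilde v)(u+x)$ and $T(x)x=\tau+6\tilde v$. It follows that
$\nabla S(w)=-x-2i\tilde v+\cE_1$, where
\[
\cE_1=-T(\theta)u-\tfrac12T(\tilde v)(u+x)+\int_0^1R(w_a)u\dd a .
\]
Multiplying by $H$, we obtain
\[
H\nabla S(w)+x=\tfrac i3\tau-\tfrac23T(x)\tilde v+H\cE_1 .
\]
On the other hand, $H^{-1}=\Id+\frac i3H^{-1}T(x)$, so
\[
b^\top\nabla\log\det H=-\tfrac i3\tr\{H^{-1}T(b)\}
=-\tfrac i3\tau^\top b+\tfrac19\tr\{H^{-1}T(x)T(b)\}.
\]
By \eqref{eq:frob}, this means $\nabla\log\det H=-\frac i3\tau+\cE_2$ with
$|\cE_2|\le h|x|$. The terms in $\tau$ cancel, and
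\begin{equation}\label{eq:gradL}
\nabla L=H\cE_1-\tfrac23T(x)\tilde v+\cE_2 .
\end{equation}

\emph{Moments.} Applying \eqref{eq:T} and \eqref{eq:R} to \eqref{eq:gradL} shows
that $|\nabla L|^2\le C(\Pi_1+\Pi_2+\Pi_3+h^2|x|^2)$ on $\cK$, where
\begin{align*}
\Pi_1&=\avg{(\eta^\top\theta)^2|\eta^\top u|^2},\\
\Pi_2&=\avg{(\eta^\top\tilde v)^2\{|\eta^\top u|^2+(\eta^\top x)^2\}},\\
\Pi_3&=\avg{\{(\eta^\top\theta)^4+|\eta^\top u|^4\}
\{|\eta^\top u|^2+|\eta'^\top u|^2\}}.
\end{align*}
These are polynomials in $x$, which we now estimate under $\gamma$. For a fixed
real vector $b$, we have $b^\top\tilde v=\{x^\top T(b)x-\tr T(b)\}/6$. This
quadratic polynomial is centered, with variance
$\|T(b)\|_F^2/18\le h|b|^2$. Hence
\[
\|b^\top\tilde v\|_{16}\le C\sqrt h\,|b|,\qquad
\|b^\top x\|_{16}+\|b^\top u\|_{16}\le C|b| .
\]
We apply this to each value of $\eta$ and $\eta'$. By the inequalities of
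Minkowski and H\"older, \eqref{eq:basic} and Lemma~\ref{lem:size},
\begin{align*}
\|\Pi_1\|_2&\le C\avg{(\eta^\top\theta)^2|\eta|^2}\le Ch|\theta|^2
\le C\varepsilon,\\
\|\Pi_2\|_2&\le Ch\avg{|\eta|^4}\le C\varepsilon,\\
\|\Pi_3\|_2&\le Ch\avg{(\eta^\top\theta)^4+|\eta|^4}
\le Ch\bigl(\|\theta\|_*^2|\theta|^2+dh\bigr)\le C\varepsilon .
\end{align*}
The $L^2(\gamma)$ norm of $h^2|x|^2$ is at most $\sqrt3\,\varepsilon$. Since
$\gamma(\cK)\ge1/2$ by Lemma~\ref{lem:crude}, the second claim follows.
\end{proof}

\subsection{Conclusion}

Put $\bar L=L-\ell$ and $\Phi=|\nabla L|$. Applying \eqref{eq:poincare} to
$|\bar L|^2$, and to the real and imaginary parts of $\bar L$, gives
\[
\E_{\cK}|\bar L|^4\le4\E_{\cK}\bigl[|\bar L|^2\Phi^2\bigr]+(\E_{\cK}\Phi^2)^2
\le\tfrac12\E_{\cK}|\bar L|^4+9\E_{\cK}\Phi^4 .
\]
So $\E_{\cK}|\bar L|^4\le C\varepsilon^2$. By Lemma~\ref{lem:derivatives},
$\Phi$ is $C\delta$-Lipschitz on $\cK$ and $\E_{\cK}\Phi\le1$. Thus
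\eqref{eq:bg} and \eqref{eq:square} give
\[
\E_{\cK}e^{4|\re\bar L|}\le2\E_{\cK}e^{16\Phi^2}\le C .
\]
Since $|e^z-1|\le|z|e^{|\re z|}$ for $z\in\CC$, Cauchy--Schwarz yields
\begin{equation}\label{eq:core}
\E_{\cK}\bigl|e^{-\ell}W-1\bigr|^2\le C\varepsilon .
\end{equation}
Outside $\cK$, Cauchy--Schwarz and Lemma~\ref{lem:crude} give
\begin{equation}\label{eq:shell}
\int_{\cK^c}\bigl|e^{-\ell}W-1\bigr|^2\dd\gamma
\le\bigl(e^{-\ell}\|W\|_4+1\bigr)^2\gamma(\cK^c)^{1/2}
\le Ce^{C\delta\lambda-\lambda/20}.
\end{equation}

Take $N=1$, and let $U=e^{-\ell}\hat f(y)/\fsp(y)$. The outer term of $U$ has
second moment at most $e^{-2\ell}\Delta\le e^{C\delta\lambda-\lambda/40}$.
Together with \eqref{eq:core} and \eqref{eq:shell}, this gives
\[
\E(U-1)^2\le C\varepsilon+Ce^{-\lambda/80}\le C\varepsilon,
\]
where we used that $\delta$ is small and $\lambda\ge\varepsilon^{-1/4}$. Hence
$\E U\ge1/2$ and $\var(U)\le C\varepsilon$. By unbiasedness, $f(y)>0$ and
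$\hat f(y)/f(y)=U/\E U$. This proves \eqref{eq:main} for $N=1$, and the general
case follows by independence. \qed

\section{Proof of Theorem~\ref{thm:main}: cases (b) and (c)}\label{app:outer}

In both cases we check the assumptions of case (a).

\subsection{Network models}

Since $\lambda\ge\sqrt d\,\varepsilon_0^{-1/4}$, we have
$|\cD|\le(d+1)^2\le e^{\lambda/40}$ for small $\varepsilon_0$. It remains to
bound $\Delta$.

Given $z$, let $u_j=e^{iz_j}-1$ for $1\le j\le d$. For every $b=e_j-e_k$,
$0\le j,k\le d$, we have $|e^{ib^\top z}-1|=|b^\top u|$. If $\xi_l'$ is an
independent copy of $\xi_l$, it follows that
\[
1-\bigl|\E_\nu e^{iz^\top\xi_l}\bigr|^2
=\tfrac12\E_\nu\bigl|e^{iz^\top(\xi_l-\xi_l')}-1\bigr|^2
=\tfrac12\E_\nu\bigl|u^\top(\xi_l-\xi_l')\bigr|^2
=\bar u^\top\var_\nu(\xi_l)\,u .
\]
Taking the product over $l$ gives $|\varphi(z)|^2\le\exp(-\bar u^\top\Sigma u)$.
Apply \eqref{eq:cholesky} to the real and imaginary parts of $u$. With $\zeta_k$
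as in \eqref{eq:sequential}, and since $\det\Sigma=\prod_k\beta_k$, we obtain
\begin{equation}\label{eq:envelope}
\omega|\varphi(z)|\le\prod_{k=1}^d\sqrt{\frac{\beta_k}{2\pi}}
\exp\Bigl(-\frac{\beta_k}2\bigl|e^{iz_k}-\zeta_k\bigr|^2\Bigr).
\end{equation}

The distance from $e^{iz_k}$ to the half-line
$\{re^{i\arg\zeta_k}:r\ge0\}$ is $\sigma(\alpha_k)$. Hence
$|e^{iz_k}-\zeta_k|\ge\sigma(\alpha_k)$. By Laplace's method,
\[
\sqrt{\frac\beta{2\pi}}\int_{-\pi}^\pi e^{-\beta\sigma(\alpha)^2/2}\dd\alpha
=1+O(1/\beta)\qquad\text{as }\beta\to\infty .
\]
Under $\norm(0,\Sigma^{-1})$, the number $1/\beta_k$ is the conditional variance
of the $k$-th coordinate given the previous ones. So
$1/\beta_k\le(\Sigma^{-1})_{kk}\le h$. The $k$-th factor in \eqref{eq:envelope}
is therefore at most $e^{Ch}$ times the conditional density of $z_k$ under the
sequential proposal. This shows that
\begin{equation}\label{eq:domination}
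\omega|\varphi(z)|\le e^{Cdh}q(z)\qquad\text{on }[-\pi,\pi]^d .
\end{equation}

If $z\in\cO$, then $|z_j|>\delta/2$ for some $j$. Inequality
\eqref{eq:envelope} holds for every ordering of the coordinates, so we may put
$j$ first. The first factor then has $\zeta_1=1$ and $\beta_1\ge1/h$, and
$|e^{is}-1|\ge2|s|/\pi$ for $|s|\le\pi$. Integrating the other coordinates from
last to first, we get
\[
\omega\int_{|z_j|>\delta/2}|\varphi(z)|\dd z
\le e^{Cdh}\sqrt{\frac{\beta_1}{2\pi}}
\int_{|s|>\delta/2}e^{-2\beta_1s^2/\pi^2}\dd s
\le\pi e^{Cdh-\lambda/(2\pi^2)},
\]
where the first integral is restricted to the cube. Summing over $j$, and using
\eqref{eq:domination}, \eqref{eq:params} and $2\pi^2<20$, we conclude that
\[
\Delta\le e^{Cdh}\,\omega\int_{\cO}|\varphi(z)|\dd z
\le\pi d\exp\bigl(C\delta^6\lambda-\lambda/20\bigr)\le e^{-\lambda/40}
\]
for small $\varepsilon_0$. \qed

\subsection{The fixed regime}

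The mean map of the exponential family generated by $\xi_1$ is a diffeomorphism
onto the interior of the convex hull of the columns of $A$. So the tilted law of
$\xi_1$ converges, and $\Sigma/n\to\Sigma_t$, which is positive definite. Hence
$h\asymp1/n$, $\varepsilon\asymp n^{-2}$ and $\lambda\asymp\sqrt n$, while $\cD$
is fixed.

Let $z\in\cO$. Suppose first that $\max_{b\in\cD}|b^\top z|\le1$. Since
$1-\cos s\ge s^2/4$ for $|s|\le1$,
\[
|\varphi(z)|^2\le\exp\bigl(-n\E_\nu[1-\cos z^\top(\xi_1-\xi_1')]\bigr)
\le e^{-z^\top\Sigma z/2}\le e^{-\lambda/2}.
\]
The last step uses $\delta^2<(b^\top z)^2\le h\,z^\top\Sigma z$ for some
$b\in\cD$.

The remaining points lie in the compact part of the cube where
$\max_{b\in\cD}|b^\top z|\ge1$. There $|\phi_t|<1$, because $|\phi_t(z)|=1$
forces $z\in2\pi\Z^d$. By uniform convergence of the tilted characteristic
functions, $|\varphi|^2\le e^{-an}$ on this set, for some $a>0$ and all large
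$n$. As $q=(2\pi)^{-d}$ and $\omega^2=O(n^d)$, we get
$\Delta=O(n^de^{-\lambda/2})$. All the assumptions of case (a) thus hold for
large $n$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

In this appendix, integrals in $z$ are over the cube. From \eqref{eq:inversion}
and \eqref{eq:flat},
\begin{equation}\label{eq:secondmoment}
1+N\,\var\left[\frac{\fflat(y)}{f(y)}\right]
=\frac{\int(\re\varphi)^2/q}{(\int\varphi)^2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:false}}

By Theorem~\ref{thm:main}(c), $f(y_n)>0$ for large $n$, so
$0<\int\varphi\le(2\pi)^d$. The proposal is
$q(z)=\omega\exp(-z^\top\Sigma z/2)$, with $\omega=O(n^{d/2})$.

We have $\varphi(z)=e^{-iz^\top y_n}\phi_{y_n/n}(z)^n$. Since
$\phi_t(z_0)\ne0$, the logarithmic derivative of $\varphi$ is $O(n)$ in a fixed
neighborhood of $z_0$. So there is a constant $a>0$ such that
$|\varphi(z)/\varphi(z_0)-1|\le1/2$ on a cube of side $a/n$ that has $z_0$ as a
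vertex and lies in $[-\pi,\pi]^d$. The number $\varphi(z_0)$ is real, because
$z_0\in\pi\Z^d$. Hence $|\re\varphi|\ge|\varphi(z_0)|/2$ on this small cube. Its
contribution to \eqref{eq:secondmoment} is at least
$\exp\{n\Gamma(z_0)+o(n)\}$. \qed

\subsection{Proof of Proposition~\ref{prop:barrier}}

Here $\nu=0$. The two margins are independent with the same law, so
$\varphi(z,z')=\varphi_1(z)\varphi_1(z')$, where $\varphi_1$ is the centered
characteristic function of one margin. Reading ratios as zero where
$\varphi=0$, we have
\[
|\re\varphi|\ge\frac{(\re\varphi)^2}{|\varphi|}
=\frac{|\varphi|}2+\frac12\re\frac{\varphi^2}{|\varphi|}.
\]
The integral of $\varphi^2/|\varphi|$ is the square of
$\int\varphi_1^2/|\varphi_1|$. The latter is real, since
$\varphi_1(-z)=\overline{\varphi_1(z)}$. Therefore
$\int|\re\varphi|\ge\frac12(\int|\varphi_1|)^2$. By Cauchy--Schwarz,
\eqref{eq:secondmoment} is at least
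\begin{equation}\label{eq:ratio}
\left(\frac{\int|\re\varphi|}{\int\varphi}\right)^2
\ge\frac14\left(\frac{\int|\varphi_1|}{\int\varphi_1}\right)^4 .
\end{equation}

In the rest of the proof, $\Sigma$, $\omega$, $\eta$, $Q$ and $F$ refer to one
margin, of dimension $d_1=J-1$. Its probability at $(m,\dots,m)$ is
$n!/(m!^JJ^n)$, and $\det\Sigma=m^J/n$. By \citet{robbins},
$k!=\sqrt{2\pi k}\,(k/e)^ke^{s_k}$ with $1/(12k+1)<s_k<1/(12k)$. Hence
\begin{equation}\label{eq:robbins}
\omega\int\varphi_1=e^{s_n-Js_m}\le2\exp\Bigl(-\frac J{12m+1}\Bigr).
\end{equation}

We now bound $\omega\int|\varphi_1|$ from below. By symmetry, the $J$ possible
values of $\eta_1$ all have squared norm $d_1/n\le1/m$. Let $\cB_0$ be the set
of $x$ such that $|\eta_1^\top x|\le1/4$ for all these values. Then
$\Sigma^{-1/2}\cB_0$ lies in the cube, and $\gamma(\cB_0^c)\le2Je^{-m/32}$.

For a centered real variable $s$ with $|s|\le1/4$ and an independent copy $s'$,
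\[
\log|\E e^{is}|=\tfrac12\log\E\cos(s-s')
=-\tfrac12\E s^2+\tfrac1{24}\{\E s^4-3(\E s^2)^2\}+O(\E s^6).
\]
Thus, on $\cB_0$,
\[
\log|F(x)|+\tfrac12|x|^2\ge\Pi(x)-C\avg{(\eta^\top x)^6},\qquad
\Pi(x)=\frac1{24}\Bigl\{Q(x)-\frac{3|x|^4}n\Bigr\}.
\]
Gaussian moment formulas and $J\le m^2$ give
\[
\int\Pi\dd\gamma=-\frac{d_1}{4n},\qquad
\|\Pi\|_2\le\frac{Cd_1^2}n\le Cm,\qquad
\int\avg{(\eta^\top x)^6}\dd\gamma=\frac{15d_1^3}{n^2}\le15 .
\]
Restricting the first integral to $\cB_0$ changes it by at most
$Cm\,\gamma(\cB_0^c)^{1/2}$, which is bounded. For $m\ge m_0$ we also have
$\gamma(\cB_0)\ge1/2$. Jensen's inequality then gives
\[
\omega\int|\varphi_1|\ge
\gamma(\cB_0)\exp\Bigl(\E_{\cB_0}\bigl[\log|F|+\tfrac12|x|^2\bigr]\Bigr)
\ge e^{-C}.
\]
Insert this and \eqref{eq:robbins} into \eqref{eq:ratio}. The result follows,
since $4J/(12m+1)\ge J/(4m)=J^2/(4n)$. \qed

\subsection{Sharpness of Theorem~\ref{thm:main}}\label{app:sharp}

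Fix $d$. Let $Y$ have independent binomial coordinates with parameters
$(m,1/2)$, with $m$ even, and let $y=(m/2,\dots,m/2)$. This is a network model
with $h\le8/m$. By symmetry $T=0$ and $\tau=\theta=0$, so
\[
W(x)=\ind_{\cB}(x)\prod_{k=1}^de^{x_k^2/2}\cos(x_k/\sqrt m)^m .
\]
As $m\to\infty$, every $x$ eventually lies in $\cB$, and
$m\{W(x)-1\}\to-\sum_kx_k^4/12$. Apply Fatou's lemma to
$\var[W(G_1)]=\frac12\E\{W(G_1)-W(G_1')\}^2$, where $G_1'$ is an independent
copy of $G_1$. The fourth power of a standard normal variable has variance
$96$, so
\[
\liminf_{m\to\infty}m^2\,\var[W(G_1)]\ge\frac{96d}{144}=\frac{2d}3 .
\]
The independent outer term can only add variance, and $f(y)/\fsp(y)\to1$ by
Stirling's formula. Since $dh^2\le64d/m^2$, the relative variance of
\eqref{eq:curved} is at least $\{1+o(1)\}\,dh^2/(96N)$. \qed

\end{document}
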